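\documentclass{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\one}{\mathbf{1}}

\title{Feedback, Acyclicity and Perfect Abstractions of Causal Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
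Causal spaces can describe feedback, and feedback is commonly explained as a coarse view of an acyclic process. We test this explanation by asking which causal spaces are perfect abstractions of acyclic structural causal models, allowing infinitely many variables, hidden confounding and arbitrary measurable abstraction maps. For two variables we obtain exact criteria in terms of the Markov kernel of one passage around the loop. With finitely many states, the kernel must have an aperiodic recurrent class and positive trace. With positive continuous densities, it must be uniformly ergodic. In any dimension, no linear Gaussian model with a cycle is such an abstraction, however weak the feedback. For $n\geq3$ variables there is a sharp threshold. Every causal space with feedback strength below $1/(n-1)$ is an abstraction of an acyclic model, while above this value some strictly positive binary causal spaces are not even approximate abstractions. Whenever an acyclic model exists, one fixed model built from coin tosses and copies will do.
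\end{abstract}

\section{Introduction}\label{sec:intro}
A system can be described at several levels of detail, and its causal structure need not look the same at each of them. In a coarse description of a market, price affects quantity and quantity affects price. In a fine description, every transaction depends only on earlier ones. It is an old idea that causal cycles always arise like this, by aggregation of something acyclic \citep{strotz1960,fisher1970}.

Two recent developments turn this idea into a mathematical question. \citet{park2023} introduced \emph{causal spaces}, which record the outcome of every intervention without reference to equations or graphs. Their ability to express cycles is a principal argument for preferring them to structural causal models (SCMs). \citet{buchholz2024} then defined what it means for one causal space to be a \emph{perfect abstraction} of another. Call a causal space \emph{unrollable} if it is a perfect abstraction of some acyclic SCM. If all causal spaces were unrollable, the framework would be exactly the theory of coarse-grained acyclic models. If not, we would like to know what trace an acyclic origin leaves at the coarse level.

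The difficulty is that the acyclic model may be infinite and the abstraction map may be any measurable function of its trajectories. Our results are as follows.
\begin{itemize}
\item For each number of variables, a single explicit acyclic SCM has every unrollable causal space as a perfect abstraction (Theorem~\ref{thm:universal}).
\item We characterise the unrollable causal spaces on two variables, both for finite state spaces and for positive continuous densities (Theorem~\ref{thm:two}). This is our main result. The necessary conditions hold for every loop in a causal space of any size, and they exclude all cyclic linear Gaussian models (Corollary~\ref{cor:linear}).
\item On two variables, every causal space is approximately unrollable. On $n\geq3$ variables this is false, and the critical feedback strength is exactly $1/(n-1)$ (Theorem~\ref{thm:threshold}).
\end{itemize}

\subsection{Related Works}
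Cyclic models have been derived as equilibria of Gibbs samplers \citep{lauritzen2002} and of differential equations \citep{mooij2013}; see \citet{bongers2021} for their general theory and \citet{janzing2018} for macro-variables of time series. Two results are closest to ours. \citet[Theorem 12]{rubenstein2017} obtain cyclic linear SCMs as exact transformations of acyclic dynamics, for a restricted class of interventions. \citet[Theorem 1]{ibeling2023} show that every potential outcomes model is an abstraction of one that is representable by an SCM, using partial maps and not requiring acyclicity. We return to both in Section~\ref{sec:comparison}.

Several ideas in the proofs have precedents. Chaining infinitely many copies of a system is the device behind the Martin--Monk theorem \citep[Section 21.E]{kechris1995}. Our constructions are everywhere-defined versions of coupling from the past \citep{propp1996}, and use an idea from infinite hat-guessing games \citep{hardin2013}. \citet{foss1998} linked coupling from the past to uniform ergodicity; our necessity proofs assume no coalescence. The trace condition is a measure-theoretic analogue of the fact that the shift graph has no finite Borel colouring \citep{kechris1999}, and we derive it from the classification of Borel functions by \citet{kihara2019}. The obstruction for three variables adapts the two-copy analysis of recursive tree processes \citep{aldous2005,warren2005}.

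\subsection{Paper Organisation}
Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:trees} constructs the universal model. Section~\ref{sec:loops} treats single loops and Section~\ref{sec:many} treats interacting loops. Section~\ref{sec:comparison} compares with weaker notions of abstraction. Cited tools are stated in Appendix~\ref{app:background}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries \& Notations}\label{sec:prelim}
All state spaces are non-empty standard Borel spaces. We write $\lambda$ for Lebesgue measure on $[0,1)$ and $U$ for a random variable with law $\lambda$. Kernels are composed from left to right. A Borel set $A$ is \emph{absorbing} for a kernel $L$ if $A\neq\emptyset$ and $L(e,A)=1$ for all $e\in A$. We call $L$ \emph{uniformly ergodic} if there are $m\geq1$, $c>0$ and a probability measure $\nu$ with $L^m(e,\cdot)\geq c\nu$ for all $e$; see \citet[Theorem 16.0.2]{meyn1993} for equivalent forms. The total variation distance between $\mu$ and $\nu$ is $\sup_A|\mu(A)-\nu(A)|$.

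For a product $\Omega=\prod_{t\in T}E_t$ and $S\subseteq T$, put $\Omega_S=\prod_{s\in S}E_s$, and let $\mathcal{H}_S$ be the $\sigma$-algebra generated by the coordinates in $S$.

\begin{definition}[Causal Spaces, \citealp{park2023}]
A \emph{causal space} $\cC$ on $\Omega$ consists of a probability measure $\Prob$ and, for each $S\subseteq T$, a probability kernel $K_S$ from $(\Omega,\mathcal H_S)$ to $(\Omega,\mathcal H_T)$. They must satisfy $K_\emptyset(\omega,\cdot)=\Prob$, and $K_S(\omega,A\cap B)=\one_A(\omega)K_S(\omega,B)$ for $A\in\mathcal H_S$, $B\in\mathcal H_T$.
\end{definition}
For countable $T$ the axioms say that
\[K_S(\omega,\cdot)=\delta_{\omega_S}\otimes k_S(\omega_S,\cdot),\]
where $k_S$ is an arbitrary kernel from $\Omega_S$ to $\Omega_{T\setminus S}$ and $k_\emptyset=\Prob$. From now on, $\cC$ denotes a causal space with $T=\{1,\dots,n\}$ and $n\geq2$.

\begin{definition}[Acyclic SCMs]
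An \emph{acyclic SCM} $\cM$ consists of a countable well-ordered set $V$, state spaces $F_v$, and equations
\[Z_v=g_v\big((Z_w)_{w<v},U\big),\qquad v\in V,\]
with Borel maps $g_v$. For $W\subseteq V$, the kernel $K^{\cM}_W(z,\cdot)$ is the law of the solution after the equations for $v\in W$ are replaced by $Z_v=z_v$.
\end{definition}
Any countable family of noise variables can be generated from $U$, so arbitrary confounding is allowed. The definition covers finite acyclic SCMs and discrete-time processes with an initial time, with no Markov or stationarity assumption.

\begin{definition}[Perfect Abstractions, {\citealp[Section 4]{buchholz2024}}]
Let $\rho:V\to T$ be surjective, let $f_t:\prod_{v\in\rho^{-1}(t)}F_v\to E_t$ be Borel surjections, and put $f=(f_t)_{t\in T}$. The pair $(f,\rho)$ is a \emph{perfect abstraction} from $\cM$ to $\cC$ if
\begin{equation}\label{eq:abs}
f_*K^{\cM}_{\rho^{-1}(S)}(z,\cdot)=K_S(f(z),\cdot)\qquad\text{for all }S\subseteq T\text{ and all }z.
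\end{equation}
\end{definition}
We call $\rho^{-1}(t)$ the \emph{cluster} of $t$. The space $\cC$ is \emph{unrollable} if such $\cM$, $f$ and $\rho$ exist. It is \emph{$\eta$-unrollable} if they exist with \eqref{eq:abs} holding up to total variation distance $\eta$.

\section{Replay Trees and a Universal Acyclic Model}\label{sec:trees}
An experimenter can run a fine-grained system, record the values in one cluster, and impose the recording as an intervention in a new run. Several recordings can be imposed at once, and each may itself come from a run of this kind. We encode such protocols as trees, which are allowed to be infinitely deep.

\begin{definition}[Replay Trees]
A \emph{replay tree} is a rooted tree in which each node carries a set $S\subsetneq T$ and a label $u\in[0,1)$, and has one child for each $s\in S$. The set carried by the child $s$ must not contain $s$. We write $x=\langle S,u,x_S\rangle$, where $S$ and $u$ belong to the root and $x_S=(x_s)_{s\in S}$ are the subtrees below it. Let $\X$ be the set of replay trees, and $\X_t$ the set of those whose root set does not contain $t$.
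\end{definition}
Nodes are addressed by finite words over $T$. So $\X$ is a Borel subset of a countable product, and is a standard Borel space.

\begin{definition}[Evaluations]
An \emph{evaluation} of $\cC$ is a family of Borel surjections $h_t:\X_t\to E_t$ such that, for all $S\subsetneq T$ and all $x_S\in\prod_{s\in S}\X_s$,
\begin{equation}\label{eq:eval}
\big(h_t\langle S,U,x_S\rangle\big)_{t\notin S}\quad\text{has law}\quad k_S\big((h_s(x_s))_{s\in S},\cdot\big).
\end{equation}
For an \emph{$\eta$-evaluation} we require this up to total variation distance $\eta$.
\end{definition}

Let $\cM_n$ be the acyclic SCM with binary variables $Z_t(j)$, for $t\in T$ and times $j\geq0$, given by
\[Z_t(0)=0,\qquad Z_t(ni+t)=N_t(i),\qquad Z_t(ni+s)=Z_s(i)\quad(s\in T\setminus\{t\}),\]
where $i\geq0$ and the $N_t(i)$ are independent fair bits. Each stream $Z_t$ interleaves its own coin tosses with delayed copies of the other streams.

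\begin{theorem}[Universal Acyclic Model]\label{thm:universal}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\cC$ is unrollable;
\item $\cC$ has an evaluation;
\item $\cC$ is a perfect abstraction of $\cM_n$, with the stream $Z_t$ as the cluster of $t$.
\end{enumerate}
Moreover, every $\eta$-unrollable causal space has an $\eta$-evaluation.
\end{theorem}
See Appendix~\ref{app:p3} for the proof. Finite trees can always be evaluated from the leaves upwards. Acyclicity contributes exactly one further requirement, namely that infinite trees have values too.

\section{Feedback Loops}\label{sec:loops}
\begin{definition}[Loop Kernels]
Take indices $t_0,t_1,\dots,t_\ell=t_0$. For $1\leq j\leq\ell$, take a set $S_j$ with $t_{j-1}\in S_j$ and $t_j\notin S_j$, and fix values for the variables in $S_j\setminus\{t_{j-1}\}$. The $t_j$-marginal of $k_{S_j}$ is then a kernel $L_j$ from $E_{t_{j-1}}$ to $E_{t_j}$. We call $L=L_1\cdots L_\ell$ a \emph{loop kernel} of $\cC$.
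\end{definition}

\begin{theorem}[Constraints on Loops]\label{thm:loops}
Let $L$ be a loop kernel of an unrollable causal space, acting on $E=E_{t_0}$.
\begin{enumerate}[(i)]
\item For every countable Borel cover of $E$, there are a member $B$ of the cover, an absorbing set $A$ and $m\geq1$ such that $\inf_{e\in A}L^m(e,B)>0$.
\item If $E$ is finite, then $L(e,\{e\})>0$ for some $e\in E$.
\end{enumerate}
\end{theorem}
For two variables we write $k_1,k_2$ for $k_{\{1\}},k_{\{2\}}$. In the two standard settings, these constraints are the only ones.

\begin{theorem}[Unrollable Spaces on Two Variables]\label{thm:two}
Let $n=2$ and $L=k_1k_2$.
\begin{enumerate}[(a)]
\item Suppose $E_1$ and $E_2$ are finite. Then $\cC$ is unrollable if and only if the stochastic matrix $L$ has an aperiodic recurrent class and $\operatorname{tr}L>0$.
\item Suppose $E_1$ and $E_2$ are Polish, and $k_1,k_2$ have strictly positive, jointly continuous densities with respect to $\sigma$-finite measures. Then $\cC$ is unrollable if and only if $L$ is uniformly ergodic.
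\end{enumerate}
\end{theorem}
Both theorems are proved in Appendix~\ref{app:p4}. Neither criterion involves the observational measure $\Prob$.

\subsection{Examples}
One might expect a loop to be unrollable whenever it settles to a unique equilibrium. This fails in both settings.

\begin{example}[Three States]
Let $E_1=E_2=\{0,1,2\}$. The second variable copies the first, and the first is uniform on the two values different from the second. Then $L$ is irreducible and aperiodic, but its trace is zero, so the space is not unrollable. It becomes unrollable if the first variable copies the second with any positive probability.
\end{example}

\begin{example}[Saturation]
Let $k_t(e,\cdot)=N(g_t(e),1)$ on the real line, with $g_1,g_2$ continuous. If one $g_t$ is bounded, the measures $k_t(e,\cdot)$ have a common component, so the space is unrollable however steep the functions are. If $|g_t(e)|\to\infty$ as $|e|\to\infty$ for both $t$, then $L^m(e,B)\to0$ for every $m$ and every bounded $B$. The space is then not unrollable, however slowly the functions grow.
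\end{example}

The last argument works for any number of variables.

\begin{corollary}[Linear Models]\label{cor:linear}
Consider the SCM $X=\Lambda X+N$ on $\mathbb R^n$, where $\Lambda$ has zero diagonal and all principal minors of $I-\Lambda$ are non-zero. Suppose every $N_t$ has unbounded support, for example because it is Gaussian. The associated causal space is unrollable if and only if the directed graph of $\Lambda$ is acyclic.
\end{corollary}

\section{Interacting Loops}\label{sec:many}
Say that $k_S$ has \emph{strength at most $\theta$} if there is a probability measure $\nu_S$ with $k_S(\omega_S,\cdot)\geq(1-\theta)\nu_S$ for all $\omega_S$. In words, the values imposed on $S$ are ignored with probability $1-\theta$.

For $0\leq\theta<1$, the \emph{parity space} $\cC_{n,\theta}$ has $E_t=\{-1,1\}$ and
\[\Prob(\{\omega\})=2^{-n}(1+\theta\,\omega_1\cdots\omega_n),\qquad K_S(\omega,\cdot)=\Prob(\,\cdot\mid\omega_S).\]
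All its kernels have strength at most $\theta$. They are the equilibria of a Gibbs sampler in which the variables in $S$ are held fixed.

\begin{theorem}[Critical Feedback Strength]\label{thm:threshold}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that, for every non-empty $S\subsetneq T$, the kernel $k_S$ has strength at most $\theta_S$ for some $\theta_S<1/|S|$. Then $\cC$ is unrollable. In particular, $\cC_{n,\theta}$ is unrollable for $\theta<1/(n-1)$.
\item Let $n\geq3$ and $1/(n-1)<\theta<1$. Then $\cC_{n,\theta}$ is not $\eta$-unrollable for any
\[0\leq\eta<\tfrac12\min\Big\{\theta-\frac1{n-1},\;1-\theta\Big\}.\]
\end{enumerate}
\end{theorem}
We prove this in Appendix~\ref{app:p5}. Part (i) puts no regularity assumption on the kernels. It implies that every causal space on two variables is $\eta$-unrollable for every $\eta\in(0,1)$, since we may mix each kernel with a fixed measure, giving the latter weight $\eta$.

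With three variables this fails. No acyclic SCM reproduces $\cC_{3,3/4}$ with error below $1/8$, so the non-unrollable causal spaces on three binary variables contain an open set. All loop kernels of the parity space have positive entries and satisfy the conclusions of Theorem~\ref{thm:loops}. The obstruction therefore comes from the interaction between loops.

\section{Comparison with Weaker Notions of Abstraction}\label{sec:comparison}
A perfect abstraction assigns a coarse value to every configuration of a cluster, and must be consistent whichever configuration is imposed. The linear example of \citet{rubenstein2017} admits only interventions that are constant in time. Corollary~\ref{cor:linear} shows that, with unbounded noise, some restriction of this kind is unavoidable, whatever acyclic dynamics and abstraction map one uses.

\citet{ibeling2023} allow abstraction maps to be undefined on some configurations. With that freedom all our obstructions disappear. Let $\cC^\bot$ be obtained from $\cC$ by adding a state $\bot$ to each $E_t$. We keep $k_S$ on $\Omega_S$, and let it return $(\bot,\dots,\bot)$ whenever one of its arguments is $\bot$.

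\begin{proposition}[Partial Abstractions]\label{prop:partial}
For every causal space $\cC$, the space $\cC^\bot$ is a perfect abstraction of $\cM_n$.
\end{proposition}
Appendix~\ref{app:p6} contains the short proof. Reading $\bot$ as ``undefined'', every causal space on $n$ variables is a partial abstraction of the same acyclic SCM. This is an interventional counterpart of the theorem of Ibeling and Icard, with an acyclic model at the fine level. So the hypothesis of an acyclic origin has no consequences under partial maps, while under the definition of \citet{buchholz2024} it has testable ones.

\section{Conclusion}
Causal spaces are more expressive than acyclic SCMs, even after closing the latter under perfect abstraction. For two variables we determined the difference exactly in the finite and the positive continuous cases. From three variables onwards the difference survives approximation.

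We have not obtained a criterion like Theorem~\ref{thm:two} for all finite causal spaces with $n\geq3$, and we do not know whether unrollability is decidable there. The parity space at exactly $\theta=1/(n-1)$ is also open. Our negative results concern deterministic abstraction maps and well-ordered models. Stochastic abstractions, and models in continuous time or with an infinite past, need a separate analysis.

\begin{thebibliography}{99}
\bibitem[Aldous and Bandyopadhyay(2005)]{aldous2005} D.~Aldous and A.~Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Annals of Applied Probability}, 15(2), 2005.
\bibitem[Bongers et~al.(2021)]{bongers2021} S.~Bongers, P.~Forr\'e, J.~Peters and J.~M. Mooij. Foundations of structural causal models with cycles and latent variables. \emph{Annals of Statistics}, 49(5), 2021.
\bibitem[Buchholz et~al.(2024)]{buchholz2024} S.~Buchholz, J.~Park and B.~Sch\"olkopf. Products, abstractions and inclusions of causal spaces. In \emph{Uncertainty in Artificial Intelligence}, 2024.
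\bibitem[Fisher(1970)]{fisher1970} F.~M. Fisher. A correspondence principle for simultaneous equation models. \emph{Econometrica}, 38(1), 1970.
\bibitem[Foss and Tweedie(1998)]{foss1998} S.~G. Foss and R.~L. Tweedie. Perfect simulation and backward coupling. \emph{Stochastic Models}, 14, 1998.
\bibitem[Hardin and Taylor(2013)]{hardin2013} C.~S. Hardin and A.~D. Taylor. \emph{The Mathematics of Coordinated Inference}. Springer, 2013.
\bibitem[Ibeling and Icard(2023)]{ibeling2023} D.~Ibeling and T.~Icard. Comparing causal frameworks: potential outcomes, structural models, graphs, and abstractions. arXiv:2306.14351, 2023.
\bibitem[Janzing et~al.(2018)]{janzing2018} D.~Janzing, P.~Rubenstein and B.~Sch\"olkopf. Structural causal models for macro-variables in time-series. arXiv:1804.03911, 2018.
\bibitem[Kallenberg(2002)]{kallenberg2002} O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.
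\bibitem[Kechris(1995)]{kechris1995} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Kechris et~al.(1999)]{kechris1999} A.~S. Kechris, S.~Solecki and S.~Todorcevic. Borel chromatic numbers. \emph{Advances in Mathematics}, 141, 1999.
\bibitem[Kihara and Montalb\'an(2019)]{kihara2019} T.~Kihara and A.~Montalb\'an. On the structure of the Wadge degrees of bqo-valued Borel functions. \emph{Transactions of the American Mathematical Society}, 371, 2019. Numbering follows arXiv:1705.07802.
\bibitem[Kihara and Sasaki(2021)]{kihara2021} T.~Kihara and K.~Sasaki. A syntactic approach to Borel functions: some extensions of Louveau's theorem. arXiv:2103.02950, 2021.
\bibitem[Lauritzen and Richardson(2002)]{lauritzen2002} S.~L. Lauritzen and T.~S. Richardson. Chain graph models and their causal interpretations. \emph{Journal of the Royal Statistical Society B}, 64(3), 2002.
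\bibitem[Meyn and Tweedie(1993)]{meyn1993} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem[Mooij et~al.(2013)]{mooij2013} J.~M. Mooij, D.~Janzing and B.~Sch\"olkopf. From ordinary differential equations to structural causal models: the deterministic case. In \emph{Uncertainty in Artificial Intelligence}, 2013.
\bibitem[Park et~al.(2023)]{park2023} J.~Park, S.~Buchholz, B.~Sch\"olkopf and K.~Muandet. A measure-theoretic axiomatisation of causality. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem[Propp and Wilson(1996)]{propp1996} J.~G. Propp and D.~B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms}, 9, 1996.
\bibitem[Rubenstein et~al.(2017)]{rubenstein2017} P.~K. Rubenstein, S.~Weichwald, S.~Bongers, J.~M. Mooij, D.~Janzing, M.~Grosse-Wentrup and B.~Sch\"olkopf. Causal consistency of structural equation models. In \emph{Uncertainty in Artificial Intelligence}, 2017.
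\bibitem[Strotz and Wold(1960)]{strotz1960} R.~H. Strotz and H.~O.~A. Wold. Recursive vs.\ nonrecursive systems: an attempt at synthesis. \emph{Econometrica}, 28(2), 1960.
\bibitem[van Engelen et~al.(1987)]{vanengelen1987} F.~van Engelen, A.~W. Miller and J.~Steel. Rigid Borel sets and better quasiorder theory. \emph{Contemporary Mathematics}, 65, 1987.
\bibitem[Warren(2005)]{warren2005} J.~Warren. Dynamics and endogeny for recursive processes on trees. arXiv preprint, 2005.
\end{thebibliography}

\appendix
\section{Background on Kernels and Borel Functions}\label{app:background}
\paragraph{Randomisations.} Every kernel $k$ has a \emph{randomisation}, a Borel map $\varphi$ such that $\varphi(e,U)$ has law $k(e,\cdot)$ for all $e$ \citep[Lemma 3.22]{kallenberg2002}. If $k(e,C)=1$ for all $e$ in some Borel set, a change on null sets ensures $\varphi(e,u)\in C$ for these $e$ and all $u$. A randomisation of a single measure can be made surjective by redefining it on the Cantor set.

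\paragraph{Baire space.} Let $\cN$ be the space of irrationals in $[0,1)$, which is homeomorphic to $\N^\N$. We use the following standard facts \citep{kechris1995}. Non-empty open subsets and countable powers of $\cN$ are homeomorphic to $\cN$. Each additive Borel class $\bS^0_\xi$ on $\cN$ has the \emph{reduction property}: countably many sets in it can be shrunk to disjoint sets in it with the same union. The space $\cP(\cN)$ of probability measures is Polish, with topology generated by the sets $\{\mu:\mu(O)>r\}$ for open $O$. Finally,
\begin{equation}\label{eq:quant}
A\in\bS^0_\xi\quad\Longrightarrow\quad\{\mu:\mu(A)>r\}\in\bS^0_\xi .
\end{equation}
This follows by induction on $\xi$. If $A$ is the increasing union of sets $A_i$ whose complements lie in lower additive classes, then $\mu(A)>r$ if and only if $\mu(A_i^c)\leq1-r'$ for some $i$ and some rational $r'>r$.

\paragraph{Wadge theory.} Fix a finite set $E$. For $c,c':\cN\to E$, write $c\leq_Wc'$ if $c=c'\circ\psi$ for some continuous $\psi:\cN\to\cN$. We use the same notation on spaces homeomorphic to $\cN$.

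Classes $\Sigma_\tau$ of functions $\cN\to E$ are defined by recursion on well-founded terms $\tau$. They are due to \citet{kihara2019}, and we use the equivalent formulation of \citet[Definition 2.5 and Observation 2.8]{kihara2021}. Say that $c$ is \emph{$\Sigma_\tau$ on} an open set $O$ if $c|_O=g\circ\gamma$ with $g\in\Sigma_\tau$ and $\gamma:O\to\cN$ continuous.
\begin{enumerate}[(1)]
\item For $\tau=e\in E$, the class contains only the constant function $e$.
\item For $\tau=\bigsqcup_{i\in\N}\sigma_i$, we have $c\in\Sigma_\tau$ if there is an open cover $(O_i)$ of $\cN$ such that $c$ is $\Sigma_{\sigma_i}$ on $O_i$.
\item For $\tau=\sigma\rightsquigarrow\sigma'$, we have $c\in\Sigma_\tau$ if there is an open set $O$ such that $c$ is $\Sigma_{\sigma'}$ on $O$ and agrees outside $O$ with some $g\in\Sigma_\sigma$.
\item For $\tau=\phi_\alpha(\sigma)$, with $\alpha$ a countable ordinal, we have $c\in\Sigma_\tau$ if $c=g\circ\beta$, where $g\in\Sigma_\sigma$ and $\beta:\cN\to\cN$ is $\bS^0_{1+\omega^\alpha}$-measurable.
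\end{enumerate}
We need three published results about Borel functions $c:\cN\to E$.
\begin{enumerate}[label=(W\arabic*)]
\item There is no infinite strictly $\leq_W$-decreasing sequence of such functions \citep[Theorem 3.2]{vanengelen1987}.
\item Suppose some point has the property that $c\leq_Wc|_O$ for each of its clopen neighbourhoods $O$. Then for every continuous $\psi:\cN\to\cN$ there is $x$ with $c(\psi(x))=c(x)$ \citep[Proposition 2.6, which builds on work of Block]{kihara2019}.
\item There is a term $\tau$ such that $c\leq_Wg$ for some $g\in\Sigma_\tau$, and $g'\leq_Wc$ for all $g'\in\Sigma_\tau$ \citep[Proposition 1.9]{kihara2019}.
\end{enumerate}

\section{Proofs}\label{app:proofs}
\subsection{Proofs for Section~\ref{sec:trees}}\label{app:p3}
\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Clearly (iii) implies (i).

\emph{(i) implies (ii).} Let $(f,\rho)$ be a perfect abstraction from $\cM$ to $\cC$, and let $\psi$ be a surjective randomisation of the observational law of $\cM$. Define $Y_v:\X\to F_v$ by recursion along $V$. For $x=\langle S,u,x_S\rangle$, put
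\[Y_v(x)=\begin{cases}\psi(u)_v&\text{if }S=\emptyset,\\ g_v\big((Y_w(x))_{w<v},u\big)&\text{if }S\neq\emptyset,\ \rho(v)\notin S,\\ Y_v(x_{\rho(v)})&\text{if }\rho(v)\in S.\end{cases}\]
The third line is not circular. The root set of $x_{\rho(v)}$ does not contain $\rho(v)$, so $Y_v(x_{\rho(v)})$ is given by one of the first two lines. By transfinite induction, every $Y_v$ is Borel.

Put $h_t(x)=f_t\big((Y_v(x))_{v\in\rho^{-1}(t)}\big)$. On trees with a single node, $h_t$ is already surjective, and \eqref{eq:eval} holds for $S=\emptyset$. Now fix $S\neq\emptyset$ and $x_S$. Then $Y\langle S,U,x_S\rangle$ is the solution of $\cM$ under the intervention that sets each cluster $s\in S$ to its values in $Y(x_s)$. So \eqref{eq:abs} gives \eqref{eq:eval}. If \eqref{eq:abs} holds up to $\eta$, so does \eqref{eq:eval}, which proves the last assertion of the theorem.

\emph{(ii) implies (iii).} For a binary stream $z$ and $s\in T$, let $z^{[s]}$ be the stream $i\mapsto z(ni+s)$. We define decoders $d_t$ from streams to $\X_t$. On $\{z:z(0)=1\}$, let $d_t$ be any Borel surjection onto $\X_t$. If $z(0)=0$, put
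\[\hat S=\{s\neq t:(z^{[s]})^{[t]}\neq z\},\qquad r=\min(T\setminus\hat S).\]
Let $\hat u\in[0,1)$ be the number, taken modulo $1$, whose binary digits are $z^{[t]}$ if $r=t$ and $(z^{[r]})^{[r]}$ otherwise. Set
\[d_t(z)=\big\langle\hat S,\hat u,(d_s(z^{[s]}))_{s\in\hat S}\big\rangle .\]
These equations determine each node of $d_t(z)$ after finitely many Borel operations. Hence $d_t$ is a well-defined Borel surjection, and so is $f_t=h_t\circ d_t$.

Intervene in $\cM_n$ by setting the streams in $S\subsetneq T$ to fixed values $z_s$, and let $t\notin S$. Then $Z_t(0)=0$, $Z_t^{[t]}=N_t$, and $Z_t^{[s]}=Z_s$ for $s\neq t$. For $s\notin S\cup\{t\}$ we have $Z_s^{[t]}=Z_t$, so $s\notin\hat S$. For $s\in S$, the stream $z_s^{[t]}$ is deterministic while $Z_t$ has an atomless law, so $s\in\hat S$ almost surely. Thus, almost surely,
\[d_t(Z_t)=\big\langle S,U,(d_s(z_s))_{s\in S}\big\rangle\qquad\text{for all }t\notin S,\]
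where $U$ has binary digits $N_{\min(T\setminus S)}$. Now \eqref{eq:eval} gives \eqref{eq:abs}. The case $S=T$ is trivial.
\end{proof}

\subsection{Proofs for Section~\ref{sec:loops}}\label{app:p4}
\begin{lemma}[Coding a Loop]\label{lem:code}
In the setting of Theorem~\ref{thm:loops}, there is a Borel map $H:[0,1)^\N\to E$ such that $H(U,u)$ has law $L(H(u),\cdot)$ for every sequence $u$.
\end{lemma}
\begin{proof}
Let $h$ be an evaluation. By surjectivity, each fixed value in the definition of $L$ is the value of some tree. Form a replay tree with an infinite spine whose nodes, read from the root, carry the sets $S_\ell,\dots,S_1,S_\ell,\dots,S_1,\dots$. The spine leaves a node with set $S_j$ through the child $t_{j-1}$, and the other children are the trees just chosen. Fix a Borel map $[0,1)\to[0,1)^\ell$ that sends $\lambda$ to $\lambda^\ell$, and use the image of $u_i$ to label the $i$-th round of the spine. Let $H(u)$ be the value of $h_{t_0}$ on this tree. The claim follows from $\ell$ applications of \eqref{eq:eval}.
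\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loops}(i)]
Let $\mathcal D$ be the countable discrete set of half-open dyadic subintervals of $[0,1)$, including $[0,1)$ itself. For $I=(I_j)\in\mathcal D^\N$, let $\mu_I$ be the product of the uniform distributions on the $I_j$.

As $B$ runs through the cover and $a$ through the positive rationals, the Borel sets $\{I:\mu_I(H\in B)>a\}$ cover the Polish space $\mathcal D^\N$. By the Baire category theorem, one of them is comeagre in a cylinder, given by a word $J=(J_1,\dots,J_m)$ with $m\geq1$. Thus
\[G=\{I:\mu_{JI}(H\in B)>a\}\]
is comeagre. Put $c=a\prod_j\lambda(J_j)$. Since $\prod_j\lambda(J_j)\,\mu_{JI}\leq\lambda^m\otimes\mu_I$, Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:average}
\int L^m(H(u),B)\,\mu_I(du)\geq c\qquad\text{for all }I\in G.
\end{equation}
There are countably many maps of $\mathcal D^\N$ that delete an initial segment of a given length and prepend a given word. Each is continuous and open, so it pulls $G$ back to a comeagre set. Hence there is $I^*$ whose images under all these maps lie in $G$.

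Fix $r\geq0$, and let $I$ be $I^*$ preceded by $r$ copies of $[0,1)$. Conditioning $\mu_I$ on finitely many leading binary digits of finitely many coordinates gives a measure $\mu_{I'}$ with $I'\in G$. So by \eqref{eq:average}, all the corresponding conditional expectations of $L^m(H,B)$ are at least $c$. By martingale convergence, $L^m(H,B)\geq c$ holds $\mu_I$-almost surely. Writing $D=\{e:L^m(e,B)<c\}$, this says that
\[\int L^r(H(u),D)\,\mu_{I^*}(du)=0\qquad\text{for all }r\geq0.\]
The Borel set $A=\{e:L^r(e,D)=0\text{ for all }r\geq0\}$ is therefore non-empty. It is absorbing and disjoint from $D$.
\end{proof}

For part (ii), we show that a value of positive probability can be selected without leaving a Wadge class.

\begin{lemma}[Selection]\label{lem:select}
Let $c\in\Sigma_\tau$, and let $x\mapsto\mu_x$ be continuous from $\cN$ to $\cP(\cN)$. Then there is $c^*\in\Sigma_\tau$ with $\mu_x\big(c=c^*(x)\big)>0$ for all $x$.
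\end{lemma}
\begin{proof}
We use induction on $\tau$, together with the following observation.

$(*)$ \emph{Suppose the lemma holds for $\sigma$, that $c$ is $\Sigma_\sigma$ on $O$, and that $\mu_x(O)>0$ for all $x$ in an open set $W$. Then there is a function $c^*$ which is $\Sigma_\sigma$ on $W$ and has the required property on $W$.}

To see this, assume $W\neq\emptyset$ and write $c|_O=g\circ\gamma$. The open sets $\{x\in W:\mu_x(C)>0\}$, for basic clopen sets $C\subseteq O$, cover $W$. By reduction, $W$ has a partition into open sets $W_j$ with clopen sets $C_j\subseteq O$ such that $\mu_x(C_j)>0$ on $W_j$. For $x\in W_j$, put $\mu'_x=\gamma_*\mu_x(\,\cdot\mid C_j)$. This family is continuous on $W$. Apply the lemma to $g$ and $\mu'$, through a homeomorphism from $W$ to $\cN$. This proves $(*)$.

Case (1) is trivial. In case (2), the open sets $\{x:\mu_x(O_i)>0\}$ cover $\cN$. Shrink them to a partition into open sets, and apply $(*)$ on each piece.

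In case (3), apply $(*)$ on the open set $W=\{x:\mu_x(O)>0\}$. For $x\notin W$ we have $c=g$ almost surely under $\mu_x$, so there we use the function $g^*\in\Sigma_\sigma$ supplied by the induction hypothesis.

In case (4), put $\xi=1+\omega^\alpha$ and $F(x)=\beta_*\mu_x$. By \eqref{eq:quant}, the map $F:\cN\to\cP(\cN)$ is $\bS^0_\xi$-measurable. We factor it through $\cN\cong\N^\N$. Fix a complete metric on $\cP(\cN)$. Choose non-empty open sets $P_w$, indexed by finite words over $\N$, such that $P_\emptyset=\cP(\cN)$, $P_w=\bigcup_iP_{wi}$, $\overline{P_{wi}}\subseteq P_w$ and $\operatorname{diam}P_{wi}\leq2^{-|w|}$. For $y\in\N^\N$, let $\pi_y$ be the unique point lying in $P_w$ for all prefixes $w$ of $y$. Then $y\mapsto\pi_y$ is continuous.

Starting from $D_\emptyset=\cN$, use reduction to partition each $D_w\subseteq F^{-1}(P_w)$ into $\bS^0_\xi$ sets $D_{wi}\subseteq F^{-1}(P_{wi})$. Let $\beta^*(x)$ be the sequence whose prefixes $w$ satisfy $x\in D_w$. Then $\beta^*$ is $\bS^0_\xi$-measurable and $F(x)=\pi_{\beta^*(x)}$. The induction hypothesis for $g$ and $\pi$ gives $g^*\in\Sigma_\sigma$. The function $c^*=g^*\circ\beta^*$ lies in $\Sigma_\tau$, and
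\[\mu_x\big(c=c^*(x)\big)=\pi_{\beta^*(x)}\big(g=g^*(\beta^*(x))\big)>0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loops}(ii)]
Fix $a\in\cN$, and let $J_j$ be the set of irrationals in the dyadic interval of length $2^{-j}$ containing $a$. The sets $O_j=(J_j)^j\times\cN^\N$ form a decreasing clopen neighbourhood base at $(a,a,\dots)$ in $\cN^\N$. We have $H|_{O_{j+1}}\leq_WH|_{O_j}$. By (W1), there is $N$ such that $H|_{O_N}\leq_WH|_{O_j}$ for all $j\geq N$. The space $O_N$ is homeomorphic to $\cN$, and $c=H|_{O_N}$ satisfies the hypothesis of (W2).

For $u\in O_N$, let $\mu_u$ be the law of $(U',u)$ with $U'$ uniform on $J_N$. This is a continuous family of probability measures on $O_N$. Take $\tau$ from (W3), and write $c=g\circ\gamma$ with $g\in\Sigma_\tau$ and $\gamma$ continuous. Apply Lemma~\ref{lem:select} to $g$ and the family $\gamma_*\mu_u$. By (W3) again, the resulting function has the form $c\circ\psi$ with $\psi$ continuous. So
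\[\mu_u\big(c=c(\psi(u))\big)>0\qquad\text{for all }u\in O_N.\]
By (W2), there is $u$ with $c(\psi(u))=c(u)$. For this $u$, we have $H(U,u)=H(u)$ with positive probability. By Lemma~\ref{lem:code}, the state $e=H(u)$ satisfies $L(e,\{e\})>0$.
\end{proof}

We turn to sufficiency, with $n=2$. Regard $k_1$ and $k_2$ as one kernel $k$ on the disjoint union of $E_1$ and $E_2$. Call a Borel set $B\subseteq E_1$ \emph{small} if there are $\varepsilon>0$ and a probability measure $\nu$ with $k(e,\cdot)\geq\varepsilon\nu$ for all $e\in B$.

\begin{lemma}[Unrolling a Loop]\label{lem:suff}
A causal space on two variables is unrollable if the following conditions hold.
\begin{itemize}
\item[(D)] There are an $L$-absorbing set $A$, a small set $B$, $m\geq1$ and $c>0$ with $L^m(e,B)\geq c$ for all $e\in A$.
\item[(R)] There are Borel sets $B_t\subseteq E_t$, probability measures $\nu_t$ on $B_t$, and $\varepsilon>0$, such that $k(e,\cdot)\geq\varepsilon\nu_{3-t}$ for all $e\in B_t$ and $t=1,2$.
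\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: two randomisations.} Put $q=2m+1$. For a large integer $M$, write $I_i=[i/M,(i+1)/M)$. Suppose $\kappa_0,\dots,\kappa_{q-1}$ are probability kernels with $k\geq\varepsilon'\kappa_i$, and $M>q/\varepsilon'$. Then $k-M^{-1}\sum_i\kappa_i$ is non-negative. So $k$ has a randomisation which, on each $I_i$, is a prescribed randomisation of $\kappa_i$ rescaled to that interval. We use this twice, with the same $M$. In both cases we take $\kappa_i(e,\cdot)=k(e,\cdot)$ wherever nothing else is specified, and all maps send $E_t$ into $E_{3-t}$.

Condition (R) gives a randomisation $\varphi'$ of $k$ and Borel maps $\chi_t:I_0\to B_{3-t}$ with
\begin{equation}\label{eq:rest}
\varphi'(e,v)=\chi_t(v)\qquad\text{for }e\in B_t,\ v\in I_0.
\end{equation}
Next, the set $A'=A\cup\{e\in E_2:k(e,A)=1\}$ is absorbing for $k$. For $0\leq i<q$, put
\[C_i=\{e\in A':k^i(e,B)\geq c(i+1)/q\}.\]
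Then $C_0=A\cap B$ and $C_{q-1}=A$. For $i\geq1$ and $e\in C_i$, we have $k^i(e,B)\leq k(e,C_{i-1})+ci/q$, and hence $k(e,C_{i-1})\geq c/q$. Take $\kappa_i(e,\cdot)=k(e,\cdot\mid C_{i-1})$ for such $e$. For $e\in C_0$, let $\kappa_0(e,\cdot)$ be the measure witnessing that $B$ is small.

We obtain a randomisation $\varphi:A'\times[0,1)\to A'$ of $k$. The map $\varphi_v=\varphi(\cdot,v)$ sends $C_i$ into $C_{i-1}$ for $v\in I_i$ with $1\leq i<q$, and it is constant on $C_0$ for $v\in I_0$. Therefore
\begin{equation}\label{eq:reset}
\varphi_{v_0}\circ\dots\circ\varphi_{v_{q-1}}\text{ is constant on }A\text{ whenever }v_i\in I_i\text{ for all }i<q.
\end{equation}

\emph{Step 2: the evaluation.} Replay trees are now paths. We evaluate finite paths from the leaf upwards, using a surjective randomisation of $\Prob$ at the leaf and $\varphi'$ elsewhere.

An infinite path $x$ has sets $\{s_j\}$ and labels $u_j$ at depths $j\geq0$, where $s_j$ alternates between $1$ and $2$. Write $x^j$ for the subtree at depth $j$, and put $d_j=\lfloor Mu_j\rfloor$ and $p=q!$. We will use shifted labels
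\[v_j=u_j+r_j/M\pmod 1,\]
where the integer $r_j$ is obtained by applying one fixed Borel function to $x^{j+1}$. There are two cases, and which one occurs depends only on the tail of $x$.

\emph{Case 1: $d_j=d_{j+p}$ for all large $j$.} Take $r_j=-d_{j+p}$. Then $v_j\in I_0$ for all large $j$. By \eqref{eq:rest}, there is a unique sequence $(e_j)$ with $e_j=\varphi'(e_{j+1},v_j)$ for all $j$ and $e_j=\chi_{s_j}(v_j)$ for all large $j$.

\emph{Case 2: $d_j\neq d_{j+p}$ for infinitely many $j$.} Consider the sequence of letters $(s_j,d_j)$. By the pigeonhole principle, some word $w=w_0\cdots w_{q+p+1}$ has the following properties:
\begin{itemize}
\item it occurs infinitely often in this sequence;
\item the first component of $w_0$ is $1$;
\item its final part $y=w_q\cdots w_{q+p+1}$ does not have period $p$.
\end{itemize}
Choose the lexicographically least such word, which depends only on the tail of $x$. Every positive integer up to $q$ divides $p$, so $y$ has no period of size at most $q$. Distinct occurrences of $y$ therefore start more than $q$ places apart.

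For each $j$, there is thus at most one $i\in\{0,\dots,q-1\}$ such that $y$ occurs starting at depth $j+q-i$. This can be read off from $x^{j+1}$. If $i$ exists, let $r_j$ be $i$ minus the second component of $w_i$. Otherwise let $r_j=0$.

Whenever $w$ occurs starting at depth $l$, we get $v_{l+i}\in I_i$ for all $i<q$, and $s_{l+q-1}=1$. By \eqref{eq:reset}, for each $j$ and all large $N$, the map $\varphi_{v_j}\circ\dots\circ\varphi_{v_N}$ is constant on $A'\cap E_{s_N}$, with a value $e_j$ that does not depend on $N$. These values satisfy $e_j=\varphi(e_{j+1},v_j)$.

In both cases, put $h_{3-s_0}(x)=e_0$. This is a Borel function of $x$, and the same construction applied to $x^1$ returns $e_1$. If $x^1$ is fixed and $u_0$ is uniform, then the case and $r_0$ are fixed, so $v_0$ is uniform. Hence $e_0$ has law $k(e_1,\cdot)$. This is \eqref{eq:eval}, and Theorem~\ref{thm:universal} completes the proof.
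\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Suppose $\cC$ is unrollable. The trace is positive by Theorem~\ref{thm:loops}(ii). Apply Theorem~\ref{thm:loops}(i) to the cover by singletons. We get an absorbing set $A$ and a state $a$ with $L^m(e,\{a\})>0$ for all $e\in A$. Then $a\in A$, and $a$ is recurrent because it can be reached from all of $A$. Both $L^m(a,\{a\})$ and $L^{m+1}(a,\{a\})$ are positive, so the class of $a$ is aperiodic.

Conversely, an aperiodic recurrent class $A$ gives (D), with $B$ any singleton in $A$. If $\operatorname{tr}L>0$, there are $b_1,b_2$ with $k_1(b_1,\{b_2\})\,k_2(b_2,\{b_1\})>0$. This gives (R) with $B_t=\{b_t\}$.

(b) Let $m_t$ be the reference measure on $E_t$, and let $b_t$ be a point of its support. For each $e\in E_1$, the density of $k_1$ is bounded away from zero near $(e,b_2)$. So every point has a small open neighbourhood, and countably many of these cover $E_1$. Likewise, there are neighbourhoods of $b_1$ and $b_2$ on whose product both densities are bounded away from zero. Taking subsets $B_t$ of these with finite positive measure, and normalising $m_t$ on them, shows that (R) always holds.

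If $L^m(e,\cdot)\geq c\nu$ for all $e$, then some small set has positive $\nu$-measure. So (D) holds with $A=E_1$, and $\cC$ is unrollable.

Conversely, if $\cC$ is unrollable, Theorem~\ref{thm:loops}(i) gives an absorbing set $A$ and a small set $B$ with $L^m(e,B)\geq c>0$ on $A$. All the measures $L(e,\cdot)$ are equivalent to $m_1$, so $L(e,A)=1$ for every $e\in E_1$. If $k_1(e,\cdot)\geq\varepsilon\nu$ on $B$, it follows that $L^{m+2}(e,\cdot)\geq c\varepsilon\,\nu k_2$ for every $e\in E_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
If the graph is acyclic, use the identity abstraction. Otherwise take a directed cycle $t_0\to\dots\to t_\ell=t_0$, put $S_j=T\setminus\{t_j\}$, and let all the fixed values be $0$. The loop kernel sends $e$ to the law of $\gamma e+W$, where $\gamma\neq0$. Here $W$ is a linear combination, with non-zero coefficients, of independent variables with unbounded supports. So $W$ has unbounded support, and every absorbing set is unbounded. But for fixed $m$ and $i$, we have $L^m(e,[-i,i])\to0$ as $|e|\to\infty$. Hence the conclusion of Theorem~\ref{thm:loops}(i) fails for the cover by the intervals $[-i,i]$.
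\end{proof}

\subsection{Proofs for Section~\ref{sec:many}}\label{app:p5}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
For $S\neq\emptyset$, choose a randomisation $\varphi_S$ of $k_S$ such that $\varphi_S(\omega_S,v)$ does not depend on $\omega_S$ when $v<1-\theta_S$. Let $\varphi_\emptyset$ be a surjective randomisation of $\Prob$, and put $\theta_\emptyset=0$. We will shift the labels so that, in \emph{every} tree, each infinite path meets a node that ignores its children.

Let $\gamma=\max_S|S|\theta_S<1$, and fix an integer $M\geq1/(1-\gamma)$. For $a:\X\to\{0,\dots,M\}$, define
\[(\Gamma a)\langle S,u,x_S\rangle=\Big\lfloor u+\theta_S\sum_{s\in S}a(x_s)\Big\rfloor .\]
The operator $\Gamma$ is monotone, and $\Gamma a\leq M-1$ because $u+\gamma M<M$. The iterates $\Gamma^jM$ of the constant function $M$ therefore decrease to a Borel function $a\leq M-1$. The iterates are integer-valued and each node has finitely many children, so $\Gamma a=a$. Moreover,
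\begin{equation}\label{eq:greatest}
b\leq M\text{ and }b\leq\Gamma b\quad\Longrightarrow\quad b\leq a,
\end{equation}
since then $b\leq\Gamma^jb\leq\Gamma^jM$ for all $j$.

For $x=\langle S,u,x_S\rangle$, define $v(x)\in[0,1)$ by
\[u+\theta_S\sum_{s\in S}a(x_s)=a(x)+v(x).\]
Call $x$ \emph{open} if $v(x)\geq1-\theta_S$, and call a node open if its subtree is open. Let $R$ be the set of trees whose root starts an infinite path of open nodes, and put $b=a+\one_R\leq M$. If $x\in R$, then $x$ is open and some $x_s$ lies in $R$, so
\[(\Gamma b)(x)\geq\lfloor a(x)+v(x)+\theta_S\rfloor\geq a(x)+1=b(x).\]
If $x\notin R$, then $(\Gamma b)(x)\geq(\Gamma a)(x)=b(x)$. By \eqref{eq:greatest} we have $b\leq a$, so $R$ is empty.

By K\"onig's lemma, the open paths from the root of any given tree have bounded length. By recursion on the maximal length, the equations
\[(h_t(x))_{t\notin S}=\varphi_S\big((h_s(x_s))_{s\in S},v(x)\big)\]
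define Borel maps $h_t$ on all of $\X_t$. They are surjective because $\varphi_\emptyset$ is. For fixed $x_S$, the map $u\mapsto v(x)$ is a rotation of $[0,1)$, so \eqref{eq:eval} holds. Theorem~\ref{thm:universal} now shows that $\cC$ is unrollable.

For the parity space, $k_S(\omega_S,\cdot)$ has mass function $2^{|S|-n}(1+\theta\,\omega_1\cdots\omega_n)$. This dominates $1-\theta$ times the uniform distribution, and $|S|\leq n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Suppose $\cC_{n,\theta}$ is $\eta$-unrollable, and let $h$ be an $\eta$-evaluation. Let $\xi_t$ be the random replay tree in which the root carries $T\setminus\{t\}$, every child $s$ of every node carries $T\setminus\{s\}$, and the labels are independent and uniform. Obtain $\xi_t^j$ from $\xi_t$ by independently resampling all labels at depth at least $j$. Put
\[\delta_j(t)=\Pr\big(h_t(\xi_t)\neq h_t(\xi_t^j)\big),\qquad\bar\delta_j=\max_t\delta_j(t),\qquad\Delta_j=\sum_t\delta_j(t).\]
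We record three facts.
\begin{itemize}
\item $\Delta_j\to0$. Indeed, $h_t(\xi_t)$ is a binary measurable function of the labels, so it is approximated in probability by binary functions of finitely many of them.
\item $\bar\delta_j\leq1/2$. Indeed, the two binary values are independent and identically distributed given the labels at depth less than $j$.
\item $\Delta_0>0$. Indeed, each value of $h_t(\xi_t)$ has probability at least $(1-\theta)/2-\eta>0$.
\end{itemize}
Now compare $\xi_t$ with $\xi_t^{j+1}$. Their pairs of subtrees, indexed by $s\neq t$, are independent and are distributed as $(\xi_s,\xi_s^j)$. The common root label is uniform and independent of them. Condition on the subtrees, and suppose that exactly one pair has different values. Then the product of the children's values has opposite signs in the two trees. By \eqref{eq:eval} up to $\eta$, the conditional probabilities that the two roots have value $1$ differ by at least $\alpha=\theta-2\eta$. So the roots disagree with conditional probability at least $\alpha$, and
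\[\delta_{j+1}(t)\geq\alpha\sum_{s\neq t}\delta_j(s)\prod_{s'\neq s,t}\big(1-\delta_j(s')\big).\]
Summing over $t$ gives
\[\Delta_{j+1}\geq\alpha(n-1)(1-\bar\delta_j)^{n-2}\Delta_j .\]
In particular $\Delta_j>0$ for all $j$. Since $\alpha(n-1)>1$ and $\bar\delta_j\to0$, the sequence $\Delta_j$ is eventually increasing. This contradicts $\Delta_j\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:comparison}}\label{app:p6}
\begin{proof}[Proof of Proposition~\ref{prop:partial}]
Evaluate finite trees from the leaves upwards, using randomisations of the kernels of $\cC^\bot$, with a surjective one at the leaves. Give every infinite tree the value $\bot$. If all the subtrees $x_s$ are finite, \eqref{eq:eval} holds by construction. If one of them is infinite, then its value is $\bot$ and $\langle S,u,x_S\rangle$ is infinite, so both laws in \eqref{eq:eval} are the point mass at $(\bot,\dots,\bot)$. Theorem~\ref{thm:universal} now applies.
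\end{proof}

\end{document}
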